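# The Price of Smart Routers in Measurement-Based Multicast Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study whether better multicast routers can make measurement-based routing worse. In the overlay architecture of Güven, La, Shayman and Bhattacharjee, each source serves $n$ receivers over $N$ paths and adapts its rates using Bernoulli simultaneous perturbations. Routers either copy packets at one rate or are "smart" and use a separate rate on each branch. We show that the algorithm sees only a fraction of the marginal cost of a link shared by three or more receivers with equal rates. For fixed $N$, this fraction is exponentially small in $n$.**

**Consider polynomial link costs of degree $p$ with nonnegative coefficients, and decreasing step sizes such as those originally used. We construct networks where the algorithm reaches the optimum with ordinary routers but pays exponentially more with smart routers, although the optimum is unchanged. We prove a matching upper bound on the step-weighted average cost when $N=2$ or $n\ge N2^{N+1}$. For two paths the worst-case factor is exactly $\big(4^n/(2n(3^{n-1}+1))\big)^p$. In particular, the original almost sure convergence theorem fails from three receivers on. We also show that correlated perturbations, which briefly send surplus packets, restore convergence for all nondecreasing convex costs.**

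## I. Introduction

A source that balances multicast traffic over several trees seldom knows the gradient of the network cost. Güven, La, Shayman and Bhattacharjee [1] proposed to estimate it from two noisy measurements per iteration, using simultaneous perturbation stochastic approximation (SPSA) [2]. They consider a network without multicast (NM-I), one with ordinary multicast routers (NM-II), and one whose smart routers thin a fountain-coded stream separately on each branch (NM-III). Their Theorem 1 states that the same algorithm converges to an optimum in all three. They conclude that the routers can be upgraded while the sources stay as they are.

An upgrade from NM-II to NM-III never raises the optimal cost. In this paper we ask whether it can raise the cost that the algorithm actually reaches, and by how much.

A small example shows that it can. Three receivers can be served through a shared route that costs $1$ per unit of rate, or through three private links that together cost $\mu\in(15/16,1)$. With ordinary routers the algorithm selects the private links, which is optimal. With smart routers it values the shared route at $15/16$ and selects that route. The error does not vanish as the perturbations shrink, because the differences between the receivers' rates shrink faster.

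We determine how large this effect can be. Theorem 1 bounds the cost on every network with smooth, nondecreasing convex link costs. Theorem 2 shows that, under mild conditions, the algorithm is correct in NM-II. Theorem 3 constructs the bad networks, and Corollary 1 gives the exact worst case for two paths and for large groups. Theorems 4 and 5 give a remedy and show that its amplification of measurement noise is minimal in a natural class.

The convergence proof in [1] follows He, Fu and Marcus [3]. Its equation (20) selects a subgradient that depends on the perturbation, and its equation (22) treats that subgradient as fixed when averaging. A related phenomenon is known: Khan and Yuan [4] showed that centered differences of directional derivatives give a subgradient in two variables but can fail in three. It is also known that independent signs estimate the Banzhaf value of a set function [5], and Ohzeki [6] found that they damp high-order Fourier modes of smooth objectives at a fixed perturbation size. Smoothing with continuous perturbations avoids the bias [7], [8]. These works do not bound the cost at which a biased algorithm settles.

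Our upper bound adapts the scaled-traffic comparison of Roughgarden and Tardos [9] and the no-regret argument of Roughgarden [10]. Baltz et al. [11] obtained bounds exponential in $p$ for selfish multicast routing. In our setting all sources cooperate, and the loss comes from the way they measure. The remedy uses the Shapley value, a standard way to share multicast costs [12]. It takes its sampling law from Li and Yu [13] and pairs complementary sets as in [14].

Section II gives the model, and Section III computes the costs that a source perceives. Section IV contains the main results and Section V the remedy. Section VI concludes, and the proofs are in the appendices.

## II. Background & Set-up

### A. Network models

A source $s$ has a set $D^s$ of $n_s$ receivers and a set $O^s$ of $N_s\ge2$ overlay nodes. One of these nodes is $s$ itself, and the others are called *core* nodes. The source sends to receiver $d$ through $o$ at rate $x^s_{o,d}$. Its feasible set is

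$$\Theta_s=\Big\{x_s:\ \sum_{o}x^s_{o,d}=r^s\ \text{ and }\ x^s_{o,d}\ge\nu\ \text{ for all }o,d\Big\},$$

where $r^s$ includes the coding overhead and $0<\nu<r^s/N_s$. Let $\Theta=\prod_s\Theta_s$.

A *block* is a triple $b=(s,o,A)$ with $\emptyset\ne A\subseteq D^s$. Its rate is $M_b(x)=\max_{d\in A}x^s_{o,d}$, and it is *full* if $A=D^s$. Each link $l$ carries a list $\mathcal B_l$ of blocks. The link loads and the network cost are

$$x^l=\sum_{b\in\mathcal B_l}M_b(x),\qquad C(x)=\sum_lC_l(x^l).$$

We write $C^\star=\min_\Theta C$. In every model, each link on the default path from $s$ to a core node $o$ carries the full block $(s,o,D^s)$. The models differ downstream of $o$.

- **NM-I:** a link carries $(s,o,\{d\})$ for each $d$ whose default path from $o$ uses it.
- **NM-II:** every link of the tree rooted at $o$ carries the full block.
- **NM-III:** a link of the same tree carries $(s,o,A)$, where $A$ is the set of receivers below it.

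### B. Routing algorithm

At iteration $k$ each source draws independent uniform signs $\Delta^s_{o,d}$. Let $P$ denote orthogonal projection onto the vectors with $\sum_ov^s_{o,d}=0$ for all $s,d$, and put $U=P\Delta$. Thus

$$U^s_{o,d}=\Delta^s_{o,d}-\frac1{N_s}\sum_{o'}\Delta^s_{o',d}.$$

A source draws again if $U^s=0$. It measures the total cost of the links it uses at $x(k)+\xi(k)U$ and at $x(k)$, and obtains $y_s^+$ and $y_s^-$. It then sets

$$\hat g_s=\frac{N_s}{N_s-1}\,\frac{y_s^+-y_s^-}{\xi(k)}\,\Delta^s,\qquad x_s(k+1)=\Pi_{\Theta_s}\big[x_s(k)-a(k)\hat g_s\big].\tag{1}$$

This is the algorithm of [1], with the perturbations used in its simulations and with common step sizes. As in [1, Appendix III], perturbed rates need only be nonnegative, which holds once $2\xi(k)\le\nu$. We discard the finitely many iterations before $2\xi(k)\le\min(\nu,1)$ holds for good.

Let $\mathbf E_k$ denote expectation given the history before iteration $k$. We use the following assumptions.

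**A1.** Each $C_l:[0,\infty)\to[0,\infty)$ is convex and nondecreasing and has a locally Lipschitz derivative.

**A2.** Given the history and the current perturbations, the measurement errors have uniformly bounded second moments, and the two errors of a source have equal means.

**A3.** $\xi(k)\to0$, $\sum_ka(k)=\infty$, and $\sum_k(a(k)/\xi(k))^2<\infty$.

**A4.** $a(k)/\xi(k)^4\to0$ and $\xi(k)/\xi(k+1)=1+o(a(k))$.

Assumptions A1–A3 imply those of [1, Theorem 1]. The choice $a(k)=20/(k+100)^{0.602}$, $\xi(k)=50/k^{0.101}$ made in [1] satisfies A3 and A4. The initial point in $\Theta$ is arbitrary throughout. Constants, including those in $O(\cdot)$, may depend on the network and the noise bound, but not on $k$ or $x$.

## III. Cost Shares Seen by a Source

Fix a source with $N$ paths and one of its overlay nodes. Before any redrawing, the perturbations $U_1,\dots,U_n$ of the $n$ receivers at that node are i.i.d., with mean zero and variance $\sigma^2=(N-1)/N$.

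*Definition 1:* For $z\in\mathbb R^n$, the *share* of receiver $d$ and the *total share* are

$$B_d(z)=\sigma^{-2}\,\mathbf E\Big[U_d\max_i(z_i+U_i)\Big],\qquad \eta(z)=\sum_dB_d(z).$$

Let $\beta(n,N)=\inf_z\eta(z)$ and $\bar\beta(n,N)=\eta(0)$.

Here $z$ lists the rates in units of $\xi$. Any subgradient of the maximum has total share one. We write $z^\perp$ for $z$ minus its mean.

**Lemma 1:**

(a) The map $B$ is Lipschitz and nonnegative, and adding a constant to all entries of $z$ leaves it unchanged. If $z_d\le\max_i z_i-4$, then $B_d(z)=0$.

(b) We have $n2^{1-n}\le\eta(z)\le1$. In particular $\eta\equiv1$ for $n\le2$. For $n\ge3$ we have $\eta(0)<1$.

(c) There is $c>0$ such that $\langle B(z),z^\perp\rangle\ge c\min(\|z^\perp\|,\|z^\perp\|^2)$.

Part (c) says that a shared link pushes its receivers toward equal rates. Part (b) says that the link then looks too cheap.

For a block $b=(s,o,A)$, form the shares at $z=(x^s_{o,d}/\xi)_{d\in A}$. Let $B^b$ be the vector with these shares in the coordinates $(s,o,d)$, $d\in A$, and zeros elsewhere. Define

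$$G(x,\xi)=\sum_lC_l'(x^l)\sum_{b\in\mathcal B_l}B^b .$$

**Lemma 2:** Under A1 and A2 there are constants $\kappa_s>0$ such that

$$\mathbf E_k[P\hat g_s]=\kappa_sPG_s(x(k),\xi(k))+O(\xi(k)),\qquad \mathbf E_k\|\hat g_s\|^2=O(\xi(k)^{-2}).$$

To evaluate the shares, let $Y=NU_1/2$, which is integer valued. For integers $t$ put $F(t)=\Pr(Y\le t)$ and $w(t)=\mathbf E[Y;\,Y>t]/\mathbf E[Y^2]$.

**Proposition 1:** We have $\bar\beta(n,N)=n\sum_tw(t)F(t)^{n-1}$. In particular,

$$\bar\beta(n,2)=\frac{2n(3^{n-1}+1)}{4^n},$$

and for fixed $N$, as $n\to\infty$,

$$\bar\beta(n,N)\sim\frac{2^{2-N}}{N}\,n\,(1-2^{-N})^{n-1}.$$

Moreover, $\beta(n,N)=\bar\beta(n,N)$ if $n\le2$, if $N=2$, or if $n\ge N2^{N+1}$.

The two lemmas and the proposition are proved in Appendix IV.

## IV. Performance of the Algorithm

We measure long-run performance by the step-weighted average

$$\bar C(K)=\frac{\sum_{k\le K}a(k)\,C(x(k))}{\sum_{k\le K}a(k)} .$$

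### A. A guarantee for every network

**Theorem 1:** Assume A1–A3 and let $\beta=\min_s\beta(n_s,N_s)$. In each of the three models, with probability one,

$$\limsup_{K\to\infty}\bar C(K)\le\min_{y\in\Theta}\sum_lC_l(y^l/\beta).$$

If the link costs are polynomials of degree at most $p$ with nonnegative coefficients, the right side is at most $\beta^{-p}C^\star$. If every session has at most two receivers, the distance from $x(k)$ to the set of optimal points tends to zero with probability one.

*Proof:* See Appendix I. ■

### B. Ordinary routers

Under NM-II all blocks are full. Once the receivers' rates have equalized, a source therefore discounts all of its links by the same factor, and this merely rescales its step size.

**Theorem 2:** Assume A1–A4 and NM-II. Suppose that, for every source and each of its core nodes, the traffic through that node crosses a link with $C_l'(\nu)>0$. Then the distance from $x(k)$ to the set of optimal points tends to zero in mean square.

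*Proof:* See Appendix II. ■

### C. Smart routers

Under NM-III private branches are priced correctly, while shared links keep their discount. The next theorem shows that this distortion can be compounded across sessions.

**Theorem 3:** Let $n\ge3$, $N\ge2$ and $p\ge1$ be integers, and let $\delta>0$. There are a network and a value of $\nu$ with the following properties. All routes are minimum-hop, every session has $n$ receivers and $N$ paths, and every link cost is zero, linear, or of the form $(x/c)^p$. Under A2–A4:

(i) the optimal cost $C^\star>0$ is the same in all three models;

(ii) under NM-II, $\mathbf E\,C(x(k))\to C^\star$;

(iii) under NM-III, and also under NM-I,

$$\liminf_{k\to\infty}\mathbf E\,C(x(k))\ge(1-\delta)\,\bar\beta(n,N)^{-p}\,C^\star .$$

*Proof:* See Appendix II. ■

Since $\bar\beta(n,N)<1$ for $n\ge3$, part (iii) contradicts [1, Theorem 1].

Now consider all networks with $C^\star>0$ whose sessions have $N$ paths and at most $n$ receivers, and whose link costs are polynomials of degree at most $p$ with nonnegative coefficients. The *price of smart routers* $R(n,N,p)$ is the supremum, over these networks, of

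$$\limsup_{K\to\infty}\ \frac{\mathbf E\,\bar C(K)\text{ under NM-III}}{\mathbf E\,\bar C(K)\text{ under NM-II}} .$$

**Corollary 1:** Assume A2–A4 and $n\ge3$. Then

$$\bar\beta(n,N)^{-p}\le R(n,N,p)\le\beta(n,N)^{-p}.$$

The two bounds coincide if $N=2$ or $n\ge N2^{N+1}$. In particular,

$$R(n,2,p)=\left(\frac{4^n}{2n(3^{n-1}+1)}\right)^{p}.$$

The same statements hold if the denominator of the ratio is replaced by the NM-III optimum.

*Proof:* The lower bound is Theorem 3. For the upper bound, apply Theorem 1 and note that $\bar C(K)$ is bounded. Every load under NM-III is at most the corresponding load under NM-II. Hence the NM-III optimum is at most any cost incurred under NM-II. Proposition 1 gives the cases of equality. ■

Table I evaluates the lower bound for quadratic costs. The simulations in [1] use quadratic costs with $n=18$ and $N=3$. With these parameters, a link shared by all receivers at equal rates is seen at about 31 percent of its marginal cost. The table concerns worst-case networks and says nothing about the particular topology simulated there.

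**TABLE I.** The factor $\bar\beta(n,N)^{-2}$, rounded

| | $n=3$ | $n=10$ | $n=18$ | $n=50$ |
|---|---|---|---|---|
| $N=2$ | 1.14 | 7.09 | 218 | $2.8\times10^9$ |
| $N=3$ | 1.18 | 3.30 | 10.3 | $6.9\times10^3$ |

## V. Correlated Perturbations

The source can remove the discount without knowing its trees. For a subset $S$ of its $n$ receivers, define

$$\varphi_d(S)=\begin{cases}1/|S|,&d\in S,\\-1/(n-|S|),&d\notin S.\end{cases}$$

The Shapley value of a set function $v$ can be written as

$$\mathrm{Sh}(v)=\sum_S\binom n{|S|}^{-1}v(S)\,\varphi(S).\tag{2}$$

Let $\ell_m=\|\varphi(S)\|$ for $|S|=m$, and let $L_n=\sum_{m=0}^n\ell_m$. Draw a size $m$ with probability $\ell_m/L_n$, and then a uniform set $S$ of that size. Put

$$W(S)=\frac{L_n}{2}\,\frac{\varphi(S)}{\|\varphi(S)\|}.$$

The sets $S$ and $S^c$ have the same law, and $W(S^c)=-W(S)$. Therefore

$$\mathbf E\,W=0,\qquad\mathbf E\big[(v(S)-v(S^c))\,W(S)\big]=\mathrm{Sh}(v).\tag{3}$$

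In the modified algorithm, each source draws an independent set $S_o$ for every overlay node and an independent $\tau_s$ uniform on $[0,1]$. It measures $y_s^+$ and $y_s^-$ at the rates

$$x^s_{o,d}+\sqrt\xi\,\tau_s+\xi\,\mathbf 1\{d\in S_o\}\quad\text{and}\quad x^s_{o,d}+\sqrt\xi\,\tau_s+\xi\,\mathbf 1\{d\notin S_o\}.$$

It then updates as in (1), with $\hat g^s_{o,d}=W_d(S_o)(y_s^+-y_s^-)/\xi$. The probes send slightly more than $r^s$, and a fountain decoder simply discards the surplus. The common shift $\tau_s$ serves only to handle kinks in $C_l$, in the manner of the double smoothing of [8].

**Theorem 4:** Assume A2 and A3, and let the link costs be convex and nondecreasing, not necessarily differentiable. In each of the three models, the distance from the iterates of the modified algorithm to the set of optimal points tends to zero with probability one.

The contribution of measurement noise to the estimate is proportional to $\mathbf E\|W\|^2/\xi^2$. The next result shows that this cannot be reduced, even by continuous perturbations of the same amplitude.

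**Theorem 5:** Let $(U^+,U^-,W)$ be any random element of $[0,1]^n\times[0,1]^n\times\mathbb R^n$ with $\mathbf E\|W\|^2<\infty$. Suppose that, for every nonempty $A$, the vector

$$\mathbf E\Big[\big(\max_{d\in A}U_d^+-\max_{d\in A}U_d^-\big)W\Big]$$

is a probability vector supported on $A$. Then $\mathbf E\|W\|^2\ge L_n^2/4$. The rule $(\mathbf 1_S,\mathbf 1_{S^c},W(S))$ attains this bound, and $L_n^2/4<\pi^2n/4$.

*Proof of Theorems 4 and 5:* See Appendix III. ■

For comparison, a smoothing estimator draws $U^+=\mathbf 1-U^-$ from a centrally symmetric density $f$ that vanishes on the boundary of the cube, and uses $W=-\frac12\nabla\log f(U^+)$. Then $\mathbf E\|W\|^2=\int\|\nabla\sqrt f\|^2$. This is at least $\pi^2n$, the first Dirichlet eigenvalue of the cube, and so exceeds four times the minimum.

## VI. Conclusion

Bernoulli perturbations underprice shared multicast links. Ordinary routers hide the error, because a source then underprices all of its links equally. Smart routers expose it, and the resulting loss can be exponential in the number of receivers. Correlating the receivers' perturbations removes the loss.

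We determined the worst case exactly for two paths and for large groups. For $N\ge3$ and $3\le n<N2^{N+1}$ we have only the two bounds of Corollary 1, and we do not know whether they always coincide. Constant step sizes were not treated.

## Appendix I: Proof of Theorem 1

We begin with a standard deterministic fact.

**Lemma 3:** Let $v_k,h_k\ge0$ satisfy $v_{k+1}\le v_k-a(k)(h_k-e_k)+\omega_k$, where $e_k\to0$ and $\sum_k\omega_k$ converges. Assume A3, and suppose that $\inf\{h_k:v_k\ge\delta\}>0$ for every $\delta>0$. Then $v_k\to0$.

*Proof:* Fix $\delta$, and let $c>0$ be a lower bound for the infimum. Beyond some index we have $e_k\le c/2$ and $a(k)|e_k|\le\delta$, and every sum of consecutive $\omega_k$ has modulus at most $\delta$. Since $\sum_k a(k)=\infty$, we have $v_k<\delta$ infinitely often. For large $k$, sum the recursion from the last earlier index at which $v<\delta$. This gives $v_k\le3\delta$. ■

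Take weights $\theta_s>0$ and a nonempty closed convex set $\mathcal Y\subseteq\Theta$. Define

$$V(k)=\min_{y\in\mathcal Y}\sum_s\frac{\theta_s}{\kappa_s}\|x_s(k)-y_s\|^2,$$

and let $y(k)$ be the minimizer. Replacing $\hat g_s$ by $P\hat g_s$ does not change the update, and projection is nonexpansive. Lemma 2 therefore gives

$$V(k+1)\le V(k)-2a(k)\sum_s\theta_s\langle G_s,x_s(k)-y_s(k)\rangle+O(a(k)\xi(k))+\omega_k.\tag{4}$$

Here $\omega_k$ is the sum of a martingale difference with variance $O(a^2/\xi^2)$ and a nonnegative term with mean $O(a^2/\xi^2)$. By A3, $\sum_k\omega_k$ converges with probability one, and $\sum_k\mathbf E\,\omega_k$ converges.

A receiver far enough below the maximum affects no share, so $\beta(n,N)$ is nonincreasing in $n$. Every block therefore has total share $\eta_b\in[\beta,1]$. By Lemma 1(a), for $x,y\in\Theta$,

$$\langle B^b,x-y\rangle\ge\eta_b\big(M_b(x)-4\xi\big)-\eta_bM_b(y)\ge\beta M_b(x)-M_b(y)-4\xi .$$

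Summing over blocks and using the convexity of $C_l$, we obtain

$$\begin{aligned}\langle G,x-y\rangle&\ge\sum_lC_l'(x^l)(\beta x^l-y^l)-O(\xi)\\&\ge\beta\Big(C(x)-\sum_lC_l(y^l/\beta)\Big)-O(\xi).\end{aligned}\tag{5}$$

Apply (4) with $\theta_s=1$ and $\mathcal Y=\{y\}$, sum over $k\le K$, and divide by $\sum_{k\le K}a(k)$. This proves the first claim. For polynomial costs, $C_l(u/\beta)\le\beta^{-p}C_l(u)$.

If all $n_s\le2$, then $\beta=1$. Let $\mathcal Y$ be the set of optimal points. By (4), (5) and compactness, Lemma 3 applies to almost every sample path with $h_k=2(C(x(k))-C^\star)$. ■

## Appendix II: Proofs of Theorems 2 and 3

Call $x$ *symmetric* if $x^s_{o,d}$ does not depend on $d$. Let $\bar x\in\Theta$ be obtained from $x$ by averaging over the receivers of each source. Put $x^\perp=x-\bar x$, $\rho_s=\|x_s^\perp\|$ and $\rho=\|x^\perp\|$. We use the condition

$$\langle G_s(x,\xi),x_s^\perp\rangle\ge c\min(\rho_s,\rho_s^2/\xi)\quad\text{for all }s,\ x\in\Theta,\ 0<\xi\le1,\tag{6}$$

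for some $c>0$.

By Lemma 1(c), every full block contributes a nonnegative amount to the left side. Suppose that each core node has a full block on a link with $C_l'(\nu)>0$. Then the full blocks alone contribute the right side, for a suitable $c$. Indeed, that link has load at least $\nu$. Also $\sum_o(x^s_o)^\perp=0$, so some core node has $\|(x^s_o)^\perp\|\ge\rho_s/N_s$.

**Lemma 4:** Assume A1–A4 and (6). Suppose that there are positive numbers $\theta_s,\lambda_l$ such that

$$\theta_s\,\bar\beta(|A|,N_s)=\lambda_l$$

whenever a link $l$ of nonzero cost carries a block $(s,o,A)$. Let $\mathcal Y$ be the set of minimizers of $\Phi(x)=\sum_l\lambda_lC_l(x^l)$ over the symmetric points of $\Theta$. Then the distance from $x(k)$ to $\mathcal Y$ tends to zero in mean square.

*Proof:* We first show that $\mathbf E\,\rho(k)^2=o(\xi(k)^2)$. We have

$$n_s\rho_s^2=\sum_{d<d'}\|x^s_{\cdot,d}-x^s_{\cdot,d'}\|^2 .$$

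The projection $\Pi_{\Theta_s}$ applies the same nonexpansive map to each receiver, so it does not increase $\rho_s$. Since $Px_s^\perp=x_s^\perp$, Lemma 2 and (6) give, for some constant $K$,

$$\mathbf E_k\,\rho_s(k+1)^2\le\rho_s^2-2a\big[\kappa_sc\min(\rho_s,\rho_s^2/\xi)-K\xi\rho_s\big]+O(a^2/\xi^2).$$

For small $\xi$ the bracket is at least $c'\rho_s^2-O(\xi^3)$, with $c'>0$. If $\rho_s\ge\xi$, this holds because $\rho_s$ is bounded. If $\rho_s<\xi$, it follows from

$$K\xi\rho_s\le\frac{\kappa_sc\,\rho_s^2}{2\xi}+\frac{K^2\xi^3}{2\kappa_sc}.$$

Put $v_k=\mathbf E\,\rho_s(k)^2/\xi(k)^2$. By A4, for large $k$,

$$v_{k+1}\le(1+o(a))\big[(1-2c'a)v_k+a\,O(\xi+a/\xi^4)\big]\le(1-c'a)v_k+o(a).$$

Lemma 3 gives $v_k\to0$.

Next, A1 and Lemma 1(a) give $G(x,\xi)=G(\bar x,\xi)+O(\rho/\xi)$. At $\bar x$, a block $(s,o,A)$ has total share $\bar\beta(|A|,N_s)$. For symmetric $y$ it follows that

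$$\begin{aligned}\sum_s\theta_s\langle G_s(x,\xi),x_s-y_s\rangle&=\sum_l\lambda_lC_l'(\bar x^l)(\bar x^l-y^l)+O(\rho/\xi)\\&\ge\Phi(\bar x)-\Phi(y)-O(\rho/\xi).\end{aligned}$$

Let $h(x)=\Phi(\bar x)-\Phi(\mathcal Y)+\rho^2$, where $\Phi(\mathcal Y)$ is the minimum value. This function is continuous and nonnegative, and it vanishes exactly on $\mathcal Y$. Taking expectations in (4) gives

$$\mathbf EV(k+1)\le\mathbf EV(k)-2a(k)\big(\mathbf E\,h(x(k))-o(1)\big)+\mathbf E\,\omega_k .$$

Since $V$ is bounded and $\Theta$ is compact, $\mathbf E\,h$ is bounded away from zero whenever $\mathbf EV$ is. Lemma 3 gives $\mathbf EV(k)\to0$. ■

*Proof of Theorem 2:* All blocks are full, so (6) holds. Apply Lemma 4 with $\theta_s=1/\bar\beta(n_s,N_s)$ and $\lambda_l=1$, so that $\Phi=C$. Averaging over receivers increases no load. Hence the symmetric minimizers of $C$ are optimal. ■

*Proof of Theorem 3:* Write $\bar\beta=\bar\beta(n,N)$. Choose $\mu\in(\bar\beta,1)$, an integer $J\ge1$ and $\epsilon>0$, and put $r_j=\mu^{-j}$.

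*The network.* There are layers $j=1,\dots,J+1$. Layer $j$ consists of $n$ node-disjoint directed links $(j,1),\dots,(j,n)$. Each has cost $(x/r_j)^p$ if $j\le J$, and cost $px/r_{J+1}$ if $j=J+1$. A free link joins the head of $(j,d)$ to the tail of $(j,d+1)$.

Session $j\le J$ has demand $r_j$ and its own source, core nodes and $n$ receivers. It is attached as follows.

- Free links lead from the source to the tail of $(j,1)$, from the head of $(j,n)$ to core node $1$, and from that core node to every receiver.
- Each remaining core node is reached from the source by its own link, of cost $\epsilon x$.
- For each $d$, free links lead from the source and from each remaining core node to the tail of $(j+1,d)$. A free link leads from the head of $(j+1,d)$ to receiver $d$.

Use minimum-hop routes. Traffic through core node $1$ then crosses all of layer $j$ as a full block. All other traffic to receiver $d$ crosses $(j+1,d)$. Under NM-I and NM-III it does so as singleton blocks. These two models give the same loads on all costly links, so we treat them together.

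*Parts (i) and (ii).* At a symmetric point the costly links have the same loads in all three models. Averaging over receivers lowers or preserves the rate of every full block. By Jensen's inequality, it also does not increase the total cost of any layer. Each model thus has a symmetric optimum, which proves (i). Part (ii) follows from Theorem 2.

*Condition (6) under NM-III.* Every core node has a full block on a link with $C_l'(\nu)>0$. It remains to consider the singleton blocks of session $j$. Let $u_d=\sum_{o\ne1}x^j_{o,d}$, with mean $\bar u$. The link $(j+1,d)$ has load $M+u_d$, where $M$ does not depend on $d$. If $f$ is the cost function of that layer, the singleton blocks contribute

$$\sum_df'(M+u_d)(u_d-\bar u)\ge0$$

to the left side of (6). Hence (6) holds.

*The distorted objective.* Take $\theta_j=\bar\beta^{-j}$. On layer $j$, the full block of session $j$ has weight $\theta_j\bar\beta=\bar\beta^{1-j}$. The singleton blocks of session $j-1$ have weight $\theta_{j-1}=\bar\beta^{1-j}$ as well. Lemma 4 therefore applies, with $\lambda_l=\bar\beta^{1-j}$ on layer $j$ and on the $\epsilon$-links of session $j$.

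At a symmetric point, let $t_j$ be the rate of session $j$ through core node $1$. The links of layer $j$ carry $t_j+(r_{j-1}-t_{j-1})$, where terms belonging to nonexistent sessions are omitted. Thus $\Phi=\Phi_0(t)+O(\epsilon)$, where $\Phi_0$ is convex on $\prod_j[0,r_j]$. At $t=r=(r_1,\dots,r_J)$,

$$\frac{\partial\Phi_0}{\partial t_j}=np\Big(\frac{\bar\beta^{1-j}}{r_j}-\frac{\bar\beta^{-j}}{r_{j+1}}\Big)=\frac{np\,\bar\beta^{-j}}{r_j}(\bar\beta-\mu)<0 .$$

By convexity, $\Phi_0(t)\ge\Phi_0(r)+c\sum_j(r_j-t_j)$ for some $c>0$ independent of $\nu$ and $\epsilon$. The choice $t_j=r_j-(N-1)\nu$ is feasible. Hence every point of $\mathcal Y$ has $t=r-O(\nu+\epsilon)$, and its true cost is $nJ+O(\nu+\epsilon)$. In this paragraph and the next, the implied constants do not depend on $\nu$ or $\epsilon$.

*Comparison.* The feasible choice $t_j=\nu$ for all $j$ shows that

$$C^\star\le n\big((J-1)\mu^p+p\mu\big)+O(\nu+\epsilon).$$

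Take $\mu$ close to $\bar\beta$, then $J$ large, and then $\nu$ and $\epsilon$ small. Every point of $\mathcal Y$ then has cost at least $(1-\delta)\bar\beta^{-p}C^\star$. Lemma 4 and the Lipschitz continuity of $C$ give (iii). ■

The example in Section I is the case $n=3$, $N=2$, $p=J=1$, up to a scaling of the costs.

## Appendix III: Proofs of Theorems 4 and 5

*Proof of Theorem 4:* Let $C_l'$ denote the right derivative, which is bounded on bounded sets. For a block $b=(s,o,A)$ define

$$v_b(S)=\xi^{-1}\Big(\max_{d\in A}\big(x^s_{o,d}+\xi\mathbf 1\{d\in S\}\big)-M_b(x)\Big)\in[0,1].$$

This function is monotone, with $v_b(\emptyset)=0$ and $v_b(D^s)=1$. Its Shapley value is therefore a probability vector. That vector is supported on receivers in $A$ whose rates are within $\xi$ of $M_b(x)$. Let $Q^b$ be this vector, placed in the coordinates $(s,o,\cdot)$. Then

$$\langle Q^b,x-y\rangle\ge M_b(x)-M_b(y)-\xi .$$

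Let $u_l$ be the load of a used link $l$ after the shifts $\sqrt\xi\,\tau_s$. It has a density bounded by $\xi^{-1/2}$. Let $K$ bound the number of blocks on a link. For $0\le h\le K$,

$$0\le C_l(u_l+\xi h)-C_l(u_l)-\xi hC_l'(u_l)\le K\xi\big(C_l'(u_l+K\xi)-C_l'(u_l)\big).$$

The integral of $C_l'(u+K\xi)-C_l'(u)$ over a bounded interval is $O(\xi)$. The last bracket thus has expectation $O(\sqrt\xi)$. By (3) and the independence of the sets and shifts,

$$\mathbf E_k\hat g=\sum_l\mathbf E_k[C_l'(u_l)]\sum_{b\in\mathcal B_l}Q^b+O(\sqrt\xi).$$

Since $u_l=x^l+O(\sqrt\xi)$, convexity gives $\langle\mathbf E_k\hat g,x-y\rangle\ge C(x)-C(y)-O(\sqrt\xi)$. Also $\mathbf E_k\|\hat g\|^2=O(\xi^{-2})$. The derivation of (4) now applies with $\mathbf E_k\hat g$ in place of $G$ and $\theta_s=\kappa_s=1$. Take $\mathcal Y$ to be the set of optimal points and apply Lemma 3. ■

*Proof of Theorem 5:* For a set function $v$, let $\hat v(u)=\int_0^1v(\{d:u_d>t\})\,dt$ be its Lovász extension [15]. Put

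$$\Psi(v)=\mathbf E\big[(\hat v(U^+)-\hat v(U^-))W\big].$$

Apply a common uniformly random permutation to the coordinates of $U^+$, $U^-$ and $W$. This preserves the hypothesis and $\mathbf E\|W\|^2$, so we may assume that the rule is symmetric.

For $v_A(S)=\mathbf 1\{S\cap A\ne\emptyset\}$ we have $\hat v_A(u)=\max_{d\in A}u_d$. By symmetry, $\Psi(v_A)=\mathbf 1_A/|A|=\mathrm{Sh}(v_A)$. Both $\Psi$ and $\mathrm{Sh}$ are linear and vanish on constants. The functions $v_A$ and the constants span all set functions, so $\Psi=\mathrm{Sh}$.

Apply this identity to the components of $H(S)=\varphi(S)/\|\varphi(S)\|$. The extension $\hat H$ is an average of unit vectors. By (2),

$$L_n=\sum_d\mathrm{Sh}_d(H_d)=\mathbf E\big\langle\hat H(U^+)-\hat H(U^-),W\big\rangle\le2\,\mathbf E\|W\| .$$

This gives the lower bound. The stated rule satisfies the hypothesis by (3) and has $\|W\|=L_n/2$.

Finally, $\ell_0=\ell_n=n^{-1/2}$, and $\ell_m=\sqrt{n/(m(n-m))}$ for $0<m<n$. The function $(u(n-u))^{-1/2}$ is convex, so

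$$L_n\le\frac2{\sqrt n}+\sqrt n\int_{1/2}^{n-1/2}\frac{du}{\sqrt{u(n-u)}}\le\frac2{\sqrt n}+\pi\sqrt n-2\sqrt2<\pi\sqrt n .\qquad■$$

## Appendix IV: Proofs of Lemmas 1 and 2 and Proposition 1

For real $v_i$ and integers $j_i$ we use the identity

$$\max_i(v_i+j_i)=\int_0^1\max_i\big(\lfloor v_i+t\rfloor+j_i\big)\,dt.\tag{7}$$

*Proof of Lemma 1:* (a) The Lipschitz and shift properties are immediate. Given the other perturbations, the maximum is nondecreasing in $U_d$, which has mean zero. Hence $B_d\ge0$. Since $|U_i|<2$, a receiver with $z_d\le\max_i z_i-4$ never affects the maximum.

(b) Write $U_d=\sum_oc_o(2e_{o,d}-1)$, where the $e_{o,d}$ are independent fair bits, one $c_o$ equals $(N-1)/N$, and the others equal $1/N$. Then $\sum_oc_o^2=\sigma^2$.

Fix $o$ and condition on the bits with $o'\ne o$. The maximum has the form $2c_o\max_i(v_i+e_{o,i})$ for some vector $v$. The terms with index $o$ then contribute $(c_o^2/\sigma^2)\chi(v)$ to $\eta(z)$, where

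$$\chi(v)=2\,\mathbf E\Big[\sum_d(2e_d-1)\max_i(v_i+e_i)\Big].$$

Suppose that $v$ is an integer vector with $m$ maximal entries. The maximum rises by one exactly when one of those entries has $e_i=1$. Hence $\chi(v)=m2^{1-m}$.

By (7), $\eta(z)$ is an average of numbers $m2^{1-m}$ with $1\le m\le n$. These all lie in $[n2^{1-n},1]$. At $z=0$, all entries of $v$ agree with positive probability, so the value $m=n$ has positive weight. This value is less than one for $n\ge3$.

(c) Assume $n\ge2$. Let $Z=\max_i(z_i+U_i)$, and let $Z'$ be the same maximum with $U_d$ and $U_j$ exchanged. Then

$$B_d(z)-B_j(z)=\frac1{2\sigma^2}\,\mathbf E\big[(Z-Z')(U_d-U_j)\big].$$

If $z_d\ge z_j$, the integrand is nonnegative, so $B_d\ge B_j$.

Now let $z_d$ be the largest entry and $z_j$ the smallest, and put $\Gamma=z_d-z_j$. Let $u=2(N-1)/N$. With probability $2^{-Nn}$ we have $U_d=u$ and $U_i=-u$ for all $i\ne d$. On this event $Z-Z'=\min(\Gamma,2u)$. Thus $B_d-B_j\ge c\min(\Gamma,1)$ for some $c>0$. The claim follows from

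$$\langle B,z^\perp\rangle=\frac1n\sum_{i<i'}(B_i-B_{i'})(z_i-z_{i'})\quad\text{and}\quad\Gamma\ge\frac{\|z^\perp\|}{\sqrt n}.\qquad■$$

*Proof of Lemma 2:* We have $P\hat g_s=\sigma^{-2}(y_s^+-y_s^-)U^s/\xi$, with $\sigma^2=(N_s-1)/N_s$. By A1, the noiseless difference of the two measurements is

$$\sum_lC_l'(x^l)\sum_{b\in\mathcal B_l}\big(M_b(x+\xi U)-M_b(x)\big)+O(\xi^2),$$

where $l$ ranges over the links used by $s$. The vector $U^s$ has mean zero and is independent of the other sources' perturbations. Their blocks therefore contribute nothing to the mean. Neither does the noise, by A2.

First ignore redrawing, and take $b=(s,o,A)$. For $d\in A$,

$$\mathbf E_k\big[M_b(x+\xi U)\,U^s_{o,d}\big]=\xi\sigma^2B^b_{s,o,d}.$$

For $d\notin A$ the expectation is zero. For $o'\ne o$, symmetry and $\sum_{o'}U^s_{o',d}=0$ show that the expectation with $U^s_{o',d}$ is $-1/(N_s-1)$ times the one with $U^s_{o,d}$. The block thus contributes $\frac{N_s}{N_s-1}C_l'(x^l)PB^b$.

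Redrawing removes the event $U^s=0$, on which $P\hat g_s=0$. It therefore divides the mean by $1-2^{-(N_s-1)n_s}$. This proves the first claim, with

$$\kappa_s=\frac{N_s}{(N_s-1)\big(1-2^{-(N_s-1)n_s}\big)} .$$

The second claim follows from A2. ■

*Proof of Proposition 1:* Rescale $z$ by $N/2$, so that $Y$ replaces $U$. By (7) it suffices to consider integer vectors $z$, and we may assume $\max_iz_i=0$.

Up to a constant, $\max_i(z_i+Y_i)$ equals $-\sum_t\mathbf 1\{z_i+Y_i\le t\text{ for all }i\}$, summed over a finite range of $t$. Since $\mathbf E[Y;Y\le t]=-w(t)\mathbf E[Y^2]$, we obtain

$$\eta(z)=\sum_t\sum_dw(t-z_d)\prod_{i\ne d}F(t-z_i).\tag{8}$$

Setting $z=0$ gives the formula for $\bar\beta$.

The weights $w(t)$ are nonnegative, sum to one, and vanish for $t>N-2$. We have $\mathbf E[Y^2]=N(N-1)/4$ and $\Pr(Y=N-1)=2^{-N}$. Hence

$$w_*:=w(N-2)=\frac{2^{2-N}}N,\qquad q:=F(N-2)=1-2^{-N}.$$

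All smaller $t$ have $F(t)<q$, which gives the asymptotic formula. The case $n\le2$ is Lemma 1(b), so assume $n\ge3$.

*The case $N=2$.* Here $w(-1)=w(0)=1/2$, $F(-1)=1/4$ and $F(0)=3/4$. If $z$ has $i$ entries equal to $0$ and $j$ entries equal to $-1$, then (8) equals

$$h(i,j)=\frac i2\Big(\frac34\Big)^{i-1}+4^{-i}\Big(\frac34\Big)^j\Big(2i+\frac{2j}3\Big).$$

The value $h(n,0)$ is the stated $\bar\beta(n,2)$. For $i\ge1$ the function $h$ is nonincreasing in $j$, so we may take $j=n-i$. For $i\ge3$ and $j\ge1$,

$$h(i,j)-h(i+1,j-1)=\frac{i-3}8\Big(\frac34\Big)^{i-1}+4^{-i}\Big(\frac34\Big)^j\Big(\frac{4i}3+\frac{4(j-1)}9\Big)\ge0 .$$

Hence $h(i,n-i)\ge h(n,0)$ for $i\ge3$. For the two remaining values of $i$,

$$h(1,n-1)-h(n,0)=\frac12-\frac{n-1}3\Big(\frac34\Big)^{n-1}-\frac n2\,4^{1-n},$$

$$h(2,n-2)-h(n,0)=\frac34-\frac{4n-2}9\Big(\frac34\Big)^{n-1}-\frac n2\,4^{1-n}.$$

In the first line the subtracted terms total $15/32$ for $n=3$, and at most $27/64+1/32$ for $n\ge4$. In the second line they total at most $21/32+3/32$. Both differences are therefore nonnegative.

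*The case $N\ge3$, $n\ge N2^{N+1}$.* Let $z\ne0$ have $m\le n-1$ zero entries. The term $t=N-2$ in (8) equals $w_*mq^{m-1}$. This is log-concave in $m$, and $(n-1)q^{n-2}\le ne^{-(n-2)2^{-N}}<1$ in the given range. Hence

$$\eta(z)\ge w_*(n-1)q^{n-2}\ge w_*nq^{n-1}\big(1+2^{-N-1}\big).$$

On the other hand, $F(N-3)=1-N2^{-N}\le q\,e^{-(N-1)2^{-N}}$ and $n-1\ge(2N-1)2^N$. Therefore

$$\begin{aligned}\eta(0)&\le w_*nq^{n-1}+nF(N-3)^{n-1}\\&\le w_*nq^{n-1}\big(1+N2^{N-2}e^{-2(2N-1)}\big).\end{aligned}$$

Since $N2^{2N-1}\le e^{2(2N-1)}$, we conclude that $\eta(0)\le\eta(z)$. ■
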